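\documentclass[11pt]{article}

\usepackage[a4paper,margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}
\setenumerate{label=(\alph*),topsep=0.2em}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\A}{\mathbf A}
\newcommand{\Lo}{\mathbf L}
\newcommand{\NN}{\mathbf N}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\err}{err}

\title{Null Space Networks as Convex Priors:\\ Characterization and Sharp Bounds}
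\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A null space network recovers the elements of a learned set $\M$ from the data of one forward operator. A convex regularizer, in contrast, is meant to describe the signals themselves and is kept when the operator changes. In this paper we ask when $\M$ is a convex prior in this sense. We define its tolerance as the largest tilt of the null space under which one convex regularizer still recovers $\M$, and show that it is governed by delta-convexity of the network. For $n\ge2$ parallel copies of any Lipschitz network we determine the tolerance up to an absolute factor, and with the exact constant as $n\to\infty$. For ReLU networks of width $w$ and depth $D$ with weights of norm at most one, the worst tolerance is $w^{-D/2}$, up to a constant factor per layer. For convolutional networks on $L^2(\R^k)$ or $\ell^2(\mathbb Z^k)$ and shift invariant null spaces, the tolerance is zero unless $\M$ is a linear subspace. In the nonlinear case, the best relative error of convex regularization has exactly the order of the tilt.
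\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is concerned with the linear inverse problem
\begin{equation}\label{eq:ip}
\text{Recover } x\in X \text{ from}\quad y^\delta=\A x+\xi,\qquad \norm{\xi}\le\delta,
\end{equation}
where $\A\colon X\to Y$ is a bounded operator between real Hilbert spaces. We are interested in incomplete data and assume that $K\coloneqq\ker(\A)$ and $Z\coloneqq\ker(\A)^\bot$ are both nonzero. The orthogonal projections onto $Z$ and $K$ are denoted by $P$ and $Q$. Even exact data determine only $Px$, so that $Qx$ has to be supplied by a prior.

\subsection{Convex regularization}

By a \emph{convex regularizer} we mean a proper, convex and lower semicontinuous functional $J\colon X\to(-\infty,\infty]$. Variational regularization minimizes $\norm{\A x-y^\delta}^2+\alpha J(x)$. Under standard assumptions, the minimizers approach a \emph{$J$-minimizing solution} as the noise vanishes, that is, a solution of $\A x=y$ at which $J$ is finite and as small as possible \cite{BB}. The regularizer may be learned from examples \cite{Goujon,Mukherjee}. An attraction of this approach is that it separates the prior from the measurement. If $\A$ is recalibrated, one changes the data term and keeps $J$.

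\subsection{Null space networks and earlier work}

Schwab, Antholzer and Haltmeier \cite{SAH} learn the missing component directly. Given a Lipschitz network $\NN\colon X\to X$, put
\begin{equation}\label{eq:nsn}
\Phi\coloneqq Q\NN|_Z,\qquad \Lo z\coloneqq z+\Phi(z),\qquad \M\coloneqq\Lo(Z).
\end{equation}
They show that a classical regularization of the Moore--Penrose inverse $\A^+$, followed by the null space network $\Lo$, recovers the elements of $\M$, and they derive rates. The network enters their estimates only through its Lipschitz constant, which they control in training by the product of the norms of the weights. The theory has been extended to regularizing networks \cite{SAH2} and data-proximal networks \cite{FGH}, and certain equilibrium methods have been identified as null space networks \cite{OHH}. These results concern a fixed operator. Changes of the operator are studied numerically in \cite{Lin}.

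For a fixed operator, convexity is no restriction. Baes, Diehl and Necoara \cite{BDN} proved that continuous feedback laws in finite dimensions are solution maps of jointly convex programs; see \cite{HGL} for a related construction from differences of convex functions. We adapt their convex hull argument to \eqref{eq:nsn} in Proposition~\ref{prop:fixed}.

Recovery for many operators is described by descent cones \cite{CRPW}. The work closest to ours is by Traonmilin, Gribonval and Vaiter \cite{TGV}, who optimize measures of the size of these cones over convex regularizers. They treat conic models in finite dimensions, prove optimality of the $\ell^1$ and nuclear norms for sparse and low rank models, and optimize within families of weighted norms for two further models. Limitations of combined norms for simultaneously structured models were found in \cite{Oymak}. We are not aware of corresponding results for the sets \eqref{eq:nsn}.

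\subsection{The question and main results}

We ask whether a null space network has learned a convex prior:
\begin{quote}
\emph{Is there one convex regularizer that recovers $\M$ for $\A$ and also for all operators whose null space is close to that of $\A$?}
\end{quote}
The tolerance $\theta^\star(\M)$ is the largest tilt of the null space for which this is possible (Definition~\ref{def:tol}). Without convexity the answer would be $1/\lambda$, where $\lambda\coloneqq\Lip(\Phi)$. With convexity a second order quantity appears. It is the smallest Lipschitz constant $\Lambda(\Phi)$ of a function that controls $\Phi$ in the sense of delta-convex mappings \cite{VZ} (Definition~\ref{def:dc}). We prove the following.

\begin{itemize}
\item Locally, and away from the minimizers of the regularizer, positive tolerance is possible if and only if $\Phi$ is delta-convex (Theorem~\ref{thm:local}).

\item For every Lipschitz map $\Phi$ and $n\ge2$ parallel copies of the problem,
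\[
\max\{\lambda,\sqrt{n-1}\,\Lambda(\Phi)\}\le 1/\theta^\star(\M^n)\le\lambda+\sqrt n\,\Lambda(\Phi)
\]
(Theorem~\ref{thm:product}).

\item Among ReLU networks with $D$ hidden layers of width $w\ge6$ and weights of norm at most one, the worst tolerance lies between $w^{-D/2}$ and $15^Dw^{-D/2}$ (Theorem~\ref{thm:deep}).

\item For a convolutional network on an unbounded domain and a shift invariant null space, either $\M$ is a linear subspace or $\theta^\star(\M)=0$. In the second case, the best relative error of a convex regularizer under tilts of size $\theta$ has exact order $\theta$ (Theorem~\ref{thm:cnn}).
\end{itemize}
The negative statements hold for all convex regularizers, without any assumption on smoothness, symmetry or computability.

\subsection{Outline}

Section~\ref{sec:theory} treats general Lipschitz maps $\Phi$. It introduces the tolerance, relates it to delta-convexity, and gives a lower bound for the error when exact recovery fails. Section~\ref{sec:deep} applies this theory to ReLU networks and to convolutional networks. Open points are collected in Section~\ref{sec:conclusion}.

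\section{A theory of convex priors}\label{sec:theory}

In this section $\Phi\colon Z\to K$ is any Lipschitz map, $\lambda=\Lip(\Phi)$, and $\Lo$ and $\M$ are as in \eqref{eq:nsn}. We use the conventions $1/0=\infty$ and $1/\infty=0$. The deviation
\[
\dev(x)\coloneqq\norm{Qx-\Phi(Px)}
\]
vanishes exactly on $\M$, and
\begin{equation}\label{eq:dev}
\dev(x+h)\ge\norm{Qh}-\lambda\norm{Ph}\qquad\text{for } x\in\M,\ h\in X.
\end{equation}

\subsection{Tolerance of a regularizer}

For a bounded linear map $T\colon K\to Z$ define the tilted operator
\[
\A_T\coloneqq\A(P+TQ).
\]
Then $\norm{\A_T-\A}\le\norm{\A}\norm{T}$ and $\ker(\A_T)=\{h\mid Ph=-TQh\}$. The union of these kernels over $\norm T\le\theta$ is the cone
\[
C_\theta\coloneqq\{h\in X\mid\norm{Ph}\le\theta\norm{Qh}\}.
\]
Indeed, a nonzero $h\in C_\theta$ lies in $\ker(\A_T)$ for
\begin{equation}\label{eq:rankone}
T=-\frac{\ip{\,\cdot\,}{Qh}}{\norm{Qh}^2}\,Ph .
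\end{equation}

\begin{definition}[Tolerance]\label{def:tol}
A functional $J$ has \emph{tolerance} $\theta\ge0$ on $\M_0\subseteq\M$ if, whenever $\norm T\le\theta$, every $x\in\M_0$ is the unique $J$-minimizing solution of $\A_Tx'=\A_Tx$. Equivalently,
\begin{equation}\label{eq:tol}
J(x)<J(x+h)\qquad\text{for all }x\in\M_0,\ h\in C_\theta\setminus\{0\}.
\end{equation}
We denote by $\theta^\star(\M)$ the supremum of the tolerances of convex regularizers on $\M$.
\end{definition}

If $\ran(\A)$ is closed, then $J$ has a positive tolerance exactly if it recovers $\M_0$ for all operators $\A'$ in a norm neighborhood of $\A$. This follows from the estimate $\norm{Ph}\le\norm{\A^+}\norm{\A-\A'}\norm h$ for $h\in\ker(\A')$.

By \eqref{eq:dev}, the generally nonconvex functional $\dev$ has every tolerance $\theta<1/\lambda$. For $\theta>1/\lambda$, two distinct points of $\M$ differ by an element of $C_\theta$, and \eqref{eq:tol} cannot hold at both. Hence
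\begin{equation}\label{eq:trivial}
\theta^\star(\M)\le1/\lambda.
\end{equation}
For $\norm T<1/\lambda$ the network itself can also be reused, because $\A_T\Lo=\A(\Id+T\Phi)$ and $\Id+T\Phi$ has a Lipschitz inverse on $Z$. Any gap in \eqref{eq:trivial} is therefore due to convexity alone.

\begin{definition}[Recovery error]
For $x\in\M$, let $\err_\theta(J,x)$ be the supremum of $\norm{\hat x-x}$ over all $\norm T\le\theta$ and all $J$-minimizing solutions $\hat x$ of $\A_Tx'=\A_Tx$. We set it to $\infty$ if for some such $T$ there is no $J$-minimizing solution. The \emph{optimal relative error} $\mathcal E(\theta)$ is the infimum of all $\varepsilon\ge0$ for which some convex regularizer satisfies $\err_\theta(J,x)\le\varepsilon\norm x$ for all $x\in\M$.
\end{definition}

The following baseline uses the convex hull idea of \cite{BDN}.

\begin{proposition}\label{prop:fixed}
There is a continuous, coercive convex regularizer with tolerance $0$ on $\M$. Moreover, $\mathcal E(\theta)\le12(1+\lambda^2)\,\theta$ for $\theta\le\min\{1,1/(2\lambda)\}$.
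\end{proposition}

\begin{proof}
Let $J(x)$ be the infimum of $\sum_it_i(\norm{Px_i}^2+\dev(x_i)^2)$ over all finite convex combinations $x=\sum_it_ix_i$. This functional is convex. The sum equals $\norm{Px}^2+a^2+b^2$, where $a^2=\sum_it_i\norm{Px_i-Px}^2$ and $b^2=\sum_it_i\dev(x_i)^2$. The triangle inequality gives $\dev(x)\le\lambda a+b$, and therefore
\begin{equation}\label{eq:sandwich}
\norm{Px}^2+\frac{\dev(x)^2}{1+\lambda^2}\le J(x)\le\norm{Px}^2+\dev(x)^2.
\end{equation}
Thus $J$ is locally bounded, hence continuous. It is also coercive and has tolerance $0$.

In particular, $J$-minimizing solutions of $\A_Tx'=\A_Tx$ exist. Let $x+h$ be one of them, where $x\in\M$ and $\norm T\le\theta$. Then $h\in C_\theta$ and $J(x+h)\le\norm{Px}^2$, so \eqref{eq:dev} and \eqref{eq:sandwich} give
\[
\frac{\norm{Qh}^2}{4(1+\lambda^2)}\le\norm{Px}^2-\norm{Px+Ph}^2\le2\theta\norm x\norm{Qh}.
\]
The claim follows from $\norm h\le\sqrt2\norm{Qh}$.
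\end{proof}

By \eqref{eq:sandwich}, the minimizer of $\norm{\A x-y}^2+\alpha J(x)$ is precisely the two-step reconstruction $\Lo(\A^*\A+\alpha\Id)^{-1}\A^*y$ of \cite{SAH}. To tell null space learning from convex regularization, one has to move the operator.

\subsection{Characterization by delta-convexity}

For a map $F$ on a convex set and $t\in[0,1]$ we write
\[
\Delta_tF(u,v)\coloneqq(1-t)F(u)+tF(v)-F((1-t)u+tv).
\]
The following notion is due to Vesel\'y and Zaj\'i\v{c}ek \cite{VZ}.

\begin{definition}[Delta-convexity]\label{def:dc}
Let $F$ be a continuous map between Hilbert spaces and $U$ a convex subset of its domain. A function $f\colon U\to\R$ \emph{controls} $F$ on $U$ if
\[
\norm{\Delta_tF(u,v)}\le\Delta_tf(u,v)\qquad\text{for all }u,v\in U,\ t\in[0,1].
\]
If there is a continuous such $f$, then $F$ is called \emph{delta-convex} on $U$. We denote by $\Lambda(F)\in[0,\infty]$ the infimum of $\Lip(f)$ over all $f$ that control $F$ on the whole space.
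\end{definition}

Equivalently, $f$ controls $F$ if $f-\ip{q}{F}$ is convex whenever $\norm q\le1$. A Lipschitz control function yields a regularizer at once.

\begin{lemma}\label{lem:suff}
Let $f$ be Lipschitz and control $\Phi$ on a nonempty closed convex set $U\subseteq Z$. Put $J(x)\coloneqq f(Px)+\dev(x)$ if $Px\in U$, and $J(x)\coloneqq\infty$ otherwise. Then $J$ is a convex regularizer with every tolerance $\theta<1/(\lambda+\Lip(f))$ on $\Lo(U)$. In particular,
\begin{equation}\label{eq:suff}
1/\theta^\star(\M)\le\lambda+\Lambda(\Phi).
\end{equation}
\end{lemma}

\begin{proof}
On its closed convex domain, $J$ is the supremum over $\norm q\le1$ of the continuous convex functions $f(Px)-\ip{q}{\Phi(Px)}+\ip{q}{Qx}$. For $x\in\Lo(U)$, estimate \eqref{eq:dev} gives $J(x+h)-J(x)\ge\norm{Qh}-(\lambda+\Lip(f))\norm{Ph}$, which is positive on $C_\theta\setminus\{0\}$.
\end{proof}

For the converse statements we use the following observation. Let a convex regularizer $J$ have some tolerance on $\Lo(U)$, where $U\subseteq Z$ is open and convex. Then
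\begin{equation}\label{eq:V}
V(z)\coloneqq J(\Lo z)=\min\{J(x)\mid Px=z\},\qquad z\in U,
\end{equation}
is finite, lower semicontinuous and convex. It is therefore continuous and subdifferentiable on $U$.

The next theorem is a relative of Zaj\'i\v{c}ek's description of the singular sets of convex functions by delta-convex surfaces \cite{Zaj}.

\begin{theorem}[Local characterization]\label{thm:local}
For $z_0\in Z$ the following are equivalent.
\begin{enumerate}
\item There are an open ball $U$ around $z_0$ and a convex regularizer $J$ that has positive tolerance on $\Lo(U)$ and is not minimal at $\Lo z_0$.
\item $\Phi$ is delta-convex on an open ball around $z_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (b). A continuous control function $f$ is convex, and hence Lipschitz on a small closed ball around $z_0$. After adding a linear functional, it is not minimal at $z_0$. Lemma~\ref{lem:suff} gives (a).

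Assume (a) with tolerance $\theta>0$. Moving slightly from $\Lo z_0$ towards a point with smaller value of $J$, we find a unit vector $e\in Z$ and $r>0$ with $z_0-re\in U$ and $V(z_0-re)<V(z_0)$. By continuity, there are $c>0$ and a smaller ball $U'$ around $z_0$ such that $z-re\in U$ and $V(z-re)\le V(z)-cr$ for $z\in U'$. Convexity yields
\begin{equation}\label{eq:ascent}
V(z+se)\ge V(z)+cs\qquad\text{if } z\in U',\ s\ge0,\ z+se\in U.
\end{equation}
Put $\tau\coloneqq\theta/(1+\lambda\theta)$. For $u,v\in U'$ and $t\in[0,1]$ let
\[
\bar x\coloneqq(1-t)\Lo u+t\Lo v,\qquad\bar z\coloneqq P\bar x,\qquad d\coloneqq\dev(\bar x)=\norm{\Delta_t\Phi(u,v)}.
\]
Since $d\le\lambda\norm{u-v}$, we may shrink $U'$ so that always $\bar z+\tau de\in U$. The vector $h\coloneqq\bar x-\Lo(\bar z+\tau de)$ satisfies $\norm{Ph}=\tau d$ and $\norm{Qh}\ge d-\lambda\tau d=\tau d/\theta$, so $h\in C_\theta$. By \eqref{eq:tol} and \eqref{eq:ascent},
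\[
(1-t)V(u)+tV(v)\ge J(\bar x)\ge V(\bar z+\tau de)\ge V(\bar z)+c\tau d.
\]
Thus $V/(c\tau)$ controls $\Phi$ on $U'$.
\end{proof}

This proof gives no global bound, because the slope of $V$ may vary by arbitrarily large factors. We now show that a sharp global bound holds as soon as the network is used twice. Consider $n$ parallel copies of \eqref{eq:ip}, for example slices or frames that are processed by the same network. The operator $\A\oplus\dots\oplus\A$ and the map $\Phi\oplus\dots\oplus\Phi$ have the admissible set $\M^n\subseteq X^n$. Tilts may now couple the copies.

\begin{theorem}[Product law]\label{thm:product}
For all $n\ge2$,
\begin{equation}\label{eq:product}
\max\{\lambda,\sqrt{n-1}\,\Lambda(\Phi)\}\le\frac1{\theta^\star(\M^n)}\le\lambda+\sqrt n\,\Lambda(\Phi).
\end{equation}
In particular, $\theta^\star(\M^2)>0$ if and only if $\Phi$ has a Lipschitz control function on $Z$, and
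\[
\lim_{n\to\infty}\sqrt n\,\theta^\star(\M^n)=1/\Lambda(\Phi).
\]
\end{theorem}

\begin{proof}
The map $\Phi\oplus\dots\oplus\Phi$ has Lipschitz constant $\lambda$. If $f$ controls $\Phi$, then it is controlled by $\sum_if(z_i)$, so that
\begin{equation}\label{eq:sum}
\Lambda(\Phi\oplus\dots\oplus\Phi)\le\sqrt n\,\Lambda(\Phi).
\end{equation}
In view of \eqref{eq:trivial} and \eqref{eq:suff}, it remains to show the following: if a convex regularizer $J$ has tolerance $\theta>0$ on $\M^n$, then $\Lambda(\Phi)\le1/(\theta\sqrt{n-1})$. We use the symbols $P$, $Q$, $\Lo$, $C_\theta$ and $V$ for the product problem. The control function will be read off the boundary of a sublevel set of $V$.

\emph{Step 1: control on polytopes.} Let $B_R\subseteq Z$ be the closed ball of radius $R$ around $0$, and let $E\subseteq B_R$ be finite and nonempty. We construct a function $\psi$ on $\conv E$ with
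\begin{equation}\label{eq:psi}
0\le\psi(u)\le\frac{R+\norm u}{\sqrt{n-1}},\qquad-\Delta_t\psi(u,v)\ge\theta\norm{\Delta_t\Phi(u,v)}.
\end{equation}
Let $z^*$ maximize $V$ on $E^n$ and let $p\in\partial V(z^*)$. The closed convex set $\Omega\coloneqq\{z\in Z^n\mid V(z)\le V(z^*)\}$ contains $\conv(E^n)=(\conv E)^n$.

If $p=0$, then $V$ is minimal at every point of $\Omega$. Any convex combination $\bar x$ of points of $\Lo(\Omega)$ then satisfies $J(\bar x)\le V(P\bar x)$, and lies in $\M^n$ by \eqref{eq:tol}. Hence $\Phi$ is affine on $\conv E$, and we take $\psi=0$.

Let $p\ne0$. After renumbering, its first block has the smallest norm. Write $p=(p_1,p')$ and $z^*=(z_1^*,z')$. Then $p'\ne0$ and $\norm{p_1}\le\norm{p'}/\sqrt{n-1}$. With $e\coloneqq p'/\norm{p'}$ define
\[
\psi(u)\coloneqq\sup\{s\in\R\mid(u,z'+se)\in\Omega\},\qquad u\in\conv E.
\]
The value $s=0$ is admissible. By the subgradient inequality, every admissible $s$ satisfies $\ip{p_1}{u-z_1^*}+s\norm{p'}\le0$. This proves the bounds on $\psi$ in \eqref{eq:psi}. The supremum is attained because $\Omega$ is closed.

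For $u,v\in\conv E$ and $t\in[0,1]$ put $\bar u\coloneqq(1-t)u+tv$, $\bar s\coloneqq(1-t)\psi(u)+t\psi(v)$ and $d\coloneqq\norm{\Delta_t\Phi(u,v)}$. Consider
\begin{align*}
\bar x&\coloneqq(1-t)\,\Lo(u,z'+\psi(u)e)+t\,\Lo(v,z'+\psi(v)e),\\
x&\coloneqq\Lo(\bar u,z'+(\bar s+\theta d)e).
\end{align*}
We have $\norm{P(\bar x-x)}=\theta d$, and the first block of $Q(\bar x-x)$ is $\Delta_t\Phi(u,v)$. Hence $\bar x-x\in C_\theta$. Tolerance and convexity give $J(x)\le J(\bar x)\le V(z^*)$. Thus $Px\in\Omega$, which means $\psi(\bar u)\ge\bar s+\theta d$. This completes the proof of \eqref{eq:psi}.

\emph{Step 2: control on balls.} Extend each $\psi$ by zero to $B_R$ and direct the finite sets $E$ by inclusion. By Tychonoff's theorem, the resulting net has a pointwise cluster point $\psi_R$. Each inequality in \eqref{eq:psi} involves at most three points and holds for all sufficiently large $E$. Hence $\psi_R$ satisfies \eqref{eq:psi} on all of $B_R$. In particular, it is concave and nonnegative.

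\emph{Step 3: control on $Z$.} Let $R\ge3r>0$ and let $u,v\in B_r$ be distinct. Then $t\coloneqq\norm{v-u}/(R-r)\le1$, and $v=(1-t)u+tv'$ with $v'\coloneqq u+(v-u)/t\in B_R$. Therefore $\psi_R(v)\ge(1-t)\psi_R(u)$, and
\[
\psi_R(u)-\psi_R(v)\le t\,\psi_R(u)\le\frac{R+r}{R-r}\cdot\frac{\norm{u-v}}{\sqrt{n-1}}.
\]
The functions $(\psi_R(0)-\psi_R)/\theta$, $R\in\mathbb N$, extended by zero to $Z$, are thus pointwise bounded. Any pointwise cluster point as $R\to\infty$ controls $\Phi$ on $Z$ and has Lipschitz constant at most $1/(\theta\sqrt{n-1})$.
\end{proof}

\subsection{Lower bounds for the error}

Failure of exact recovery would matter little if the error were negligible. The next result bounds the error from below whenever $\Phi$ bends along all edges of a cube of high dimension.

\begin{proposition}\label{prop:cube}
Let $z_0,e_1,\dots,e_n\in Z$ and $b,d>0$. Consider the cube $\Gamma\coloneqq z_0+\sum_i[-1,1]e_i$ with vertices $z_0+\sum_i\pm e_i$, and suppose that
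\begin{itemize}
\item $\sum_i\ip{p}{e_i}^2\le b^2\norm p^2$ for all $p\in Z$;
\item $\norm{\Delta_{1/2}\Phi(u,v)}\ge d$ for all vertices $u,v$ that differ in exactly one sign.
\end{itemize}
Then, for every $\theta>0$ with $\lambda\theta\le1$ and every convex regularizer $J$,
\[
\sup\{\err_\theta(J,\Lo z)\mid z\in Z,\ \dist(z,\Gamma)\le\theta d/3\}\ge\frac d3-\frac b{\theta\sqrt n}.
\]
\end{proposition}

\begin{proof}
Let $\varepsilon$ denote the supremum. We may assume $\varepsilon<d/3$. For each vertex $u$ choose a $J$-minimizing solution $x_u$ of $\A x=\A u$. Then $Px_u=u$ and $\norm{x_u-\Lo u}\le\varepsilon$. Let $u^*$ be a vertex at which $\beta\coloneqq J(x_{u^*})$ is largest. Let $u_i$ be obtained from $u^*$ by changing the $i$th sign, and put $\bar x_i\coloneqq(x_{u^*}+x_{u_i})/2$. Then
\[
J(\bar x_i)\le\beta,\qquad P\bar x_i-u^*\in\{e_i,-e_i\},\qquad\dev(\bar x_i)\ge d-\varepsilon.
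\]
In the finite-dimensional space $F\coloneqq\operatorname{span}\{e_1,\dots,e_n\}$ consider the convex set
\[
\Omega\coloneqq F\cap\{Px-u^*\mid J(x)\le\beta\},
\]
which contains $0$.

We claim that $0$ is not an interior point of $\Omega$ in $F$. Since $P\bar x_1\in\Gamma$ and $\dev(\bar x_1)>\varepsilon$, the point $\bar x_1$ is not a $J$-minimizing solution for its own data. So there is $x'$ with $Px'=P\bar x_1$ and $J(x')<\beta$. If $0$ were interior, $u^*$ would be a proper convex combination of $Px'$ and some $Px''$ with $J(x'')\le\beta$. The same combination of $x'$ and $x''$ would solve $\A x=\A u^*$ with a value of $J$ below $\beta$, which is impossible.

Consequently there is a unit vector $p\in F$ with $\ip pv\le0$ for all $v\in\Omega$. Choose $i$ with $|\ip p{e_i}|\le b/\sqrt n$, and put
\[
z\coloneqq P\bar x_i+\tfrac13\theta d\,p,\qquad h\coloneqq\bar x_i-\Lo z.
\]
Then $Ph=-\frac13\theta d\,p$ and $\norm{Qh}\ge d-\varepsilon-\lambda\theta d/3\ge d/3$. By \eqref{eq:rankone}, we have $h\in\ker(\A_T)$ for some $T$ with $\norm T\le\theta$ and range $\R p$.

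Let $\hat x$ be a $J$-minimizing solution of $\A_Tx=\A_T\Lo z$. As $\bar x_i$ solves this equation, $J(\hat x)\le\beta$. Moreover, $P\hat x-z=-TQ(\hat x-\Lo z)$ is a multiple of $p$ of norm at most $\theta\varepsilon$. Hence $P\hat x-u^*\in\Omega$, and
\[
0\ge\ip p{P\hat x-u^*}\ge-\frac b{\sqrt n}+\frac{\theta d}3-\theta\varepsilon.\qedhere
\]
\end{proof}

\section{Deep null space networks as convex priors}\label{sec:deep}

We now return to $\Phi=Q\NN|_Z$ for a layered network $\NN$. ReLU networks with finitely many neurons turn out to have positive tolerance, at a scale set by their width and depth. Convolutional networks on unbounded domains behave differently.

\subsection{ReLU networks}

Let $\sigma(s)=\max\{s,0\}$ act componentwise. A ReLU network with $D$ hidden layers of widths $w_1,\dots,w_D$ is a map
\begin{equation}\label{eq:net}
\NN=W_{D+1}\circ\sigma\circ W_D\circ\dots\circ\sigma\circ W_1\colon X\to X,
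\end{equation}
where the $W_\ell$ are continuous affine maps and $W_\ell$ has values in $\R^{w_\ell}$ for $\ell\le D$. We write $\norm{W_\ell}$ for the norm of the linear part.

We need two facts from the calculus of delta-convex maps \cite{Hartman,VZ}. Since the constants matter, we include the proofs.

\begin{lemma}\label{lem:calc}\mbox{}
\begin{enumerate}
\item If $F,G$ are Lipschitz and $\Lambda(F),\Lambda(G)<\infty$, then
\[
\Lip(G\circ F)+\Lambda(G\circ F)\le(\Lip(G)+\Lambda(G))(\Lip(F)+\Lambda(F)).
\]
\item If $\gamma\colon\R\to\R^m$ is continuous and piecewise affine, and $\gamma'$ has the jumps $j_1,\dots,j_N$, then $\Lambda(\gamma)=\frac12\sum_k\norm{j_k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $f$ and $g$ be Lipschitz control functions of $F$ and $G$. The points $(1-t)F(u)+tF(v)$ and $F((1-t)u+tv)$ have distance at most $\Delta_tf(u,v)$. Therefore
\begin{align*}
\norm{\Delta_t(G\circ F)(u,v)}&\le\Delta_tg(F(u),F(v))+\Lip(G)\,\Delta_tf(u,v)\\
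&\le\Delta_t(g\circ F)(u,v)+(\Lip(g)+\Lip(G))\,\Delta_tf(u,v).
\end{align*}
So $g\circ F+(\Lip(g)+\Lip(G))f$ controls $G\circ F$. Its Lipschitz constant plus $\Lip(G)\Lip(F)$ is at most $(\Lip(G)+\Lip(g))(\Lip(F)+\Lip(f))$.

(b) Let $s_k$ be the location of the jump $j_k$. Up to an affine map, $\gamma(s)=\frac12\sum_kj_k|s-s_k|$, which is controlled by $\frac12\sum_k\norm{j_k}|s-s_k|$. Conversely, let $f$ control $\gamma$. Taking $u,v=s_k\pm\varepsilon$, $t=1/2$ and $\varepsilon\to0$ shows that the monotone function $f'$ jumps by at least $\norm{j_k}$ at $s_k$. Its total increase is at most $2\Lip(f)$.
\end{proof}

In particular, $\Lambda(\sigma)=1/2$. For the single layer $\Phi=\sigma\colon\R^n\to\R^n$, Theorem~\ref{thm:product} gives $\theta^\star(\M)\sim2/\sqrt n$. The next theorem shows that every further layer can cost another factor of the same order. Its construction iterates hat functions, as is familiar from depth separation \cite{Telgarsky}. Here Hadamard matrices pass each hat on to a fixed fraction of the next layer without increasing the norm of the weights.

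\begin{theorem}[Width and depth]\label{thm:deep}\mbox{}
\begin{enumerate}
\item For every operator $\A$ and every network \eqref{eq:net},
\[
\frac1{\theta^\star(\M)}\le\prod_{\ell=1}^{D+1}\norm{W_\ell}\;\prod_{\ell=1}^D\Bigl(1+\frac{\sqrt{w_\ell}}2\Bigr).
\]
\item For $w\ge6$ and $D\ge1$, let $\theta_{w,D}$ be the infimum of $\theta^\star(\M)$ over all operators $\A$ and all networks \eqref{eq:net} with $w_\ell\le w$ and $\norm{W_\ell}\le1$. Then
\[
w^{-D/2}\le\theta_{w,D}\le15^D\,w^{-D/2}.
\]
An operator of rank two suffices for the upper bound.
\end{enumerate}
\end{theorem}

\begin{proof}
Affine maps have $\Lambda=0$. By \eqref{eq:sum}, the ReLU on $\R^{w_\ell}$ has $\Lambda\le\sqrt{w_\ell}/2$. So (a) follows from Lemma~\ref{lem:calc}(a) and \eqref{eq:suff}. It implies the lower bound in (b), because $1+\sqrt w/2\le\sqrt w$.

For the upper bound, let $m$ be the largest power of two with $6m\le w$, so that $m>w/12$. Let $H\in\R^{m\times m}$ be the normalized Sylvester--Hadamard matrix. It is orthogonal with entries $\pm m^{-1/2}$, its first column is positive, and every column has at least $m/2$ positive entries. Denote by $e_1,\dots,e_m$ the standard basis of $\R^m$.

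Put $a_0\coloneqq1$. Given $a_{\ell-1}>0$, choose $m$ pairwise disjoint intervals $[b_i,b_i+2\eta]$ of the same positive length in $(0,a_{\ell-1}/\sqrt m)$. Define
\begin{gather*}
\varphi_i(s)\coloneqq\frac{\sigma(s-b_i)-2\sigma(s-b_i-\eta)+\sigma(s-b_i-2\eta)}{\sqrt{18}},\\
F_\ell(v)\coloneqq\bigl(\varphi_i((Hv)_i)\bigr)_{i=1}^m,\qquad a_\ell\coloneqq\eta/\sqrt{18}.
\end{gather*}
Each $\varphi_i$ is a hat of height $a_\ell$ and slopes $\pm1/\sqrt{18}$, supported on the $i$th interval. The map $F_\ell$ is a network with one hidden layer of width $3m$ and weights of norm one. Its first affine map has the components $((Hv)_i-b_i-k\eta)/\sqrt3$ for $k=0,1,2$, and its second combines each triple with the coefficients $(1,-2,1)/\sqrt6$.

Consider the curves $\gamma_0(s)\coloneqq se_1$ and $\gamma_\ell\coloneqq F_\ell\circ\gamma_{\ell-1}$. Call a compact interval a \emph{spike} of $\gamma_\ell$ if on it $\gamma_\ell$ runs straight from $0$ to some $a_\ell e_j$ and back, with constant speed $(18m)^{-\ell/2}$. We claim that for $\ell\ge1$ the curve $\gamma_\ell$ vanishes outside finitely many disjoint spikes, and that there are at least $m^\ell$ of them.

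Indeed, let $v$ traverse the segment between $0$ and $a_{\ell-1}e_j$. The components $(Hv)_i$ with $H_{ij}<0$ meet no hat. Those with $H_{ij}>0$ are equal to each other and traverse $[0,a_{\ell-1}/\sqrt m]$. They meet their respective hats at disjoint times, and each of them produces one spike. For $\ell=1$ this gives $m$ spikes. For $\ell>1$, every spike of $\gamma_{\ell-1}$ consists of two traversals and so produces at least $m$ spikes. Since $F_\ell(0)=0$, the claim follows.

At the tip of each spike, $\gamma_D'$ has a jump of norm $2(18m)^{-D/2}$. Lemma~\ref{lem:calc}(b) gives $\Lambda(\gamma_D)\ge(m/18)^{D/2}$. Now take two parallel copies of the problem on $\R\times\R^m$ with operator $(s,v)\mapsto s$ and network $(s,v)\mapsto(0,\gamma_D(s))$. After merging consecutive affine maps, this is a network \eqref{eq:net} of width $6m\le w$ with weights of norm at most one. By Theorem~\ref{thm:product} with $n=2$, its tolerance is at most
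\[
1/\Lambda(\gamma_D)\le(18/m)^{D/2}\le(216/w)^{D/2}\le15^Dw^{-D/2}.\qedhere
\]
\end{proof}

For all networks in part (b), the nonconvex functional $\dev$ has every tolerance below one. Thus the product of the weight norms, which is the training penalty of \cite{SAH}, does not by itself control the tolerance of convex regularizers.

\subsection{Convolutional networks}

Let $\mathbb G=\R^k$ or $\mathbb G=\mathbb Z^k$, let $X=L^2(\mathbb G;\R^{c_0})$, and let $S$ denote the translation by a fixed nonzero vector of $\mathbb G$. We assume that
\begin{equation}\label{eq:shift}
S(\ker(\A))=\ker(\A).
\end{equation}
This holds for convolution operators and for Fourier data on a subset of the frequencies, such as the double wedge of limited angle tomography. For a suitable $S$, it also holds for subsampling on a sublattice of $\mathbb Z^k$.

\begin{definition}[Convolutional network]
A \emph{convolutional network} is a finite composition of maps $L^2(\mathbb G;\R^c)\to L^2(\mathbb G;\R^{c'})$ of the following two types:
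\begin{itemize}
\item bounded linear operators that commute with $S$;
\item pointwise maps $x\mapsto\varrho\circ x$, where $\varrho\colon\R^c\to\R^{c'}$ is Lipschitz and $\varrho(0)=0$.
\end{itemize}
\end{definition}

Constant biases $b$ are covered by the activations $\varrho(\cdot+b)-\varrho(b)$. Skip connections and maxima over finitely many neighbors are covered by using additional channels. The only property we need is that distant signals are processed independently, in the spirit of the Brezis--Lieb lemma \cite{BL}.

\begin{lemma}\label{lem:split}
Every convolutional network $F$ satisfies, for all inputs $x$ and $u$,
\[
\lim_{j\to\infty}\norm{F(x+S^ju)-F(x)-S^jF(u)}=0.
\]
\end{lemma}

\begin{proof}
For a linear layer the expression vanishes. For a pointwise layer it vanishes for large $j$ if $x$ and $u$ have compact support. The general case follows by density, because the layer is Lipschitz and $S$ is unitary. If Lipschitz maps $F$ and $G$ have the property, then
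\[
G(F(x+S^ju))=G(F(x)+S^jF(u))+o(1)=G(F(x))+S^jG(F(u))+o(1).\qedhere
\]
\end{proof}

\begin{theorem}[Rigidity and optimal error]\label{thm:cnn}
Assume \eqref{eq:shift}, let $\NN\colon X\to X$ be a convolutional network, and let $\M$ be given by \eqref{eq:nsn}.
\begin{enumerate}
\item If $\M$ is a linear subspace, then $\theta^\star(\M)=1/\lambda$.
\item Otherwise $\theta^\star(\M)=0$. More precisely, there is $c>0$, depending only on $\Phi$, such that
\[
c\,\theta\le\mathcal E(\theta)\le12(1+\lambda^2)\,\theta\qquad\text{for }0<\theta\le\min\{1,1/(2\lambda)\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In case (a) the map $\Phi$ is linear, so $\Lambda(\Phi)=0$. The claim follows from \eqref{eq:trivial} and \eqref{eq:suff}.

In case (b), the upper bound is Proposition~\ref{prop:fixed}. Since $\Phi$ is continuous and nonlinear with $\Phi(0)=0$, there are $u,e\in Z$ such that
\[
d\coloneqq\tfrac12\norm{\Delta_{1/2}\Phi(u-e,u+e)}>0.
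\]
By \eqref{eq:shift}, $Q$ commutes with $S$ and $S(Z)=Z$. So Lemma~\ref{lem:split} applies to $Q\NN$, and hence to $\Phi$.

Given $\theta$, put $n\coloneqq\lceil(12\norm e/(\theta d))^2\rceil$. We choose integers $j_1<\dots<j_n$ one after the other. At each step we apply Lemma~\ref{lem:split} with accuracy $d/(2n)$ to the finitely many partial sums that have occurred. This gives
\begin{equation}\label{eq:mosaic}
\Bigl\lVert\Phi\Bigl(\sum_{i=1}^nS^{j_i}(u+\omega_ie)\Bigr)-\sum_{i=1}^nS^{j_i}\Phi(u+\omega_ie)\Bigr\rVert\le\frac d2
\qquad\text{for all }\omega\in\{-1,0,1\}^n.
\end{equation}
As $S^j\to0$ weakly, we can ensure at the same time that the Gram matrices of $(S^{j_i}e)_i$ and $(S^{j_i}u)_i$ have norms at most $4\norm e^2$ and $4\norm u^2$, respectively.

Let $\Gamma$ be the cube with $z_0\coloneqq\sum_iS^{j_i}u$ and $e_i\coloneqq S^{j_i}e$. It satisfies the first assumption of Proposition~\ref{prop:cube} with $b=2\norm e$. By \eqref{eq:mosaic}, $\Delta_{1/2}\Phi$ has norm at least $2d-d=d$ on every edge, which is the second assumption. Our choice of $n$ gives $b/(\theta\sqrt n)\le d/6$. Hence every convex regularizer $J$ satisfies
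\[
\sup\{\err_\theta(J,\Lo z)\mid z\in Z,\ \dist(z,\Gamma)\le\theta d/3\}\ge d/6.
\]
On the other hand, $\theta\le1$ and $\sqrt n\le1+12\norm e/(\theta d)$. So all these $z$ obey
\[
\norm{\Lo z}\le(1+\lambda)\bigl(2(\norm u+\norm e)\sqrt n+d/3\bigr)\le C/\theta,
\]
where $C$ is independent of $\theta$ and $J$. Therefore $\mathcal E(\theta)\ge d\theta/(6C)$. A convex regularizer with tolerance $\theta$ would give $\mathcal E(\theta)=0$, so $\theta^\star(\M)=0$.
\end{proof}

The proof uses only tilts of rank one and signals close to mosaics of finitely many patches. It also shows that the regularizer of Proposition~\ref{prop:fixed}, which does not depend on $\theta$, is order optimal in every instance of case (b).

\section{Conclusion}\label{sec:conclusion}

We have asked whether the set $\M$ learned by a null space network can be described by one convex regularizer for all operators near $\A$. For the operator $\A$ alone this is always possible. Under perturbations it requires delta-convexity, and for parallel copies the tolerance is determined, up to an absolute factor, by the Lipschitz constants of the network and of its best control function. As a consequence, each ReLU layer can reduce the tolerance by the square root of its width, up to a constant. A convolutional null space network on an unbounded domain defines a convex prior only if $\M$ is linear.

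Our results concern the worst tilt and the whole set $\M$, on which the convergence theory of \cite{SAH} is formulated. They do not exclude better behavior for random tilts or on small subsets of $\M$. We also leave open a global characterization for a single copy of a general map $\Phi$, and the best constant per layer in Theorem~\ref{thm:deep}.

\end{document}
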